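# SHARP CONVERGENCE RESULTS FOR A THREE-TERM MEMORY GRADIENT METHOD WITH NONVANISHING MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Liu proved that their three-term memory gradient method, with bounded step sizes, converges for pseudo-convex functions having a minimizer. They used an assumption that makes the memory terms summable. We keep the bound on the step sizes and allow the two safeguard parameters to be fixed numbers with product greater than 2. The assumption can then be deleted if the memory coefficients are nonnegative, and in dimension at most two it can be deleted for coefficients of any sign. In dimension at least three, let a nonincreasing sequence $\delta_k$ bound the negative part of the memory relative to the gradient. Convergence is guaranteed for all $C^1$ pseudo-convex functions with a minimizer if and only if $\sum k^{-1/2}\delta_k^{3/2}<\infty$. The exact criterion for locally Hölder gradients is also obtained. The two-term Fletcher–Reeves variant needs no assumption on its memory, whereas the Polak–Ribière and Hestenes–Stiefel variants, with admissible step sizes, can fail to minimize a $C^\infty$ pseudo-convex function on $R^3$.

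## 1. Introduction

We study the problem
$$\min\{f(x):x\in R^n\},\tag{1}$$
where $f\in C^1$. Memory gradient methods for (1) go back to Miele and Cantrell [10] and Cragg and Levy [5]. Writing $g_k=\nabla f(x_k)$, the three-term method of Sun and Liu [13] is
$$d_k=-g_k+\beta_kd_{k-1}+\alpha_kd_{k-2},\qquad x_{k+1}=x_k+\lambda_kd_k.\tag{2}$$
The coefficients range over intervals that shrink as two parameters $\Delta_1^k,\Delta_2^k$ grow. Theorem 2 of [13] states that, for pseudo-convex $f$ and bounded $\lambda_k$, the values tend to $\inf f$ and the iterates converge whenever (1) has a solution. It assumes

**(Q)** $\quad\Delta_1^k,\ \Delta_2^k\ \ge\ (1+\|x_k\|)\|g_k\|/(f(x_{k-1})-f(x_k))$.

When $f$ is bounded below, (Q) makes (2) a summable perturbation of steepest descent.

Convergence of the whole steepest descent sequence was proved in [4] for convex functions, and by Kiwiel and Murty [9] for quasi-convex functions. Later results for generalized convex functions cover inexact projections [1], scalar multiples of the gradient [14], and regularized models whose matrices increase at a summable rate [6]. They do not cover memory terms that stay comparable with the gradient.

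This paper treats such terms. Let $C^{1,\nu}$, $0<\nu\le1$, denote the functions with locally $\nu$-Hölder gradient, and put $C^{1,0}=C^1$. Suppose that the step sizes are bounded and $\liminf\Delta_1^k\Delta_2^k>2$. We show that positive coefficients need no further restriction. Let a nonincreasing sequence $\delta_k$ bound the relative size of the terms with negative coefficients. Then the conclusions of Sun and Liu hold for pseudo-convex $f\in C^{1,\nu}$ provided that
$$n\le2\qquad\text{or}\qquad\sum_{k=1}^\infty k^{-1/2}\delta_k^{(3+\nu)/2}<\infty.$$
For fixed $\Delta_1,\Delta_2$ this alternative is also necessary for a guarantee on the whole class. The condition on the product cannot simply be omitted, although we do not claim that the constant 2 is optimal.

Section 2 recalls the algorithm. Section 3 contains the basic estimates, and Section 4 applies them to generalized convex functions. Section 5 gives the examples that establish necessity.

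## 2. The Three-term Memory Gradient Algorithm

The intervals prescribed in [13] for $\beta_k$ and $\alpha_k$ are the solution sets of
$$(1+\Delta_1^k)|\beta_k|\|d_{k-1}\|\|g_k\|+\beta_kg_k^Td_{k-1}\le\|g_k\|^2,\tag{3}$$
$$(1+\Delta_2^k)|\alpha_k|\|d_{k-2}\|\|g_k\|+\alpha_kg_k^Td_{k-2}\le\frac{1+\Delta_1^k}{2+\Delta_1^k}\|g_k\|^2.\tag{4}$$

**Algorithm NTMG** [13].

**Data:** $x_1\in R^n$, $\Delta_1^0,\Delta_2^0>0$, $0<\mu_1\le\mu_2<1$, $\gamma_1>0$, $0<\gamma_2<1$. Put $d_{-1}=d_0=0$ and $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise take $\Delta_1^k\ge\Delta_1^0$, $\Delta_2^k\ge\Delta_2^0$ and coefficients satisfying (3), (4). Form $d_k$ by (2).

**Step 2:** Take $\lambda_k>0$ such that
$$f(x_k+\lambda_kd_k)\le f(x_k)+\mu_1\lambda_kg_k^Td_k,\tag{5}$$
and such that either $\lambda_k\ge\gamma_1$, or $\lambda_k\ge\gamma_2\lambda_k^*$ for some $\lambda_k^*>0$ with
$$f(x_k+\lambda_k^*d_k)>f(x_k)+\mu_2\lambda_k^*g_k^Td_k.\tag{6}$$

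**Step 3:** Form $x_{k+1}$ by (2), increase $k$ by one and return to Step 1.

**Remark** The variants NFR, NPR and NHS of [13] take $\alpha_k=0$. Their $\beta_k$ is the point of the interval (3) nearest to, respectively,
$$\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}.$$

With $a^\pm=\max\{\pm a,0\}$, we measure the memory and its negative part by
$$M_k=|\beta_k|\|d_{k-1}\|+|\alpha_k|\|d_{k-2}\|,\qquad M_k^-=\beta_k^-\|d_{k-1}\|+\alpha_k^-\|d_{k-2}\|.$$
Part (i) of the next lemma is essentially Lemmas 1 and 2 of [13].

**Lemma 1** *Let $c_1=1+1/\Delta_1^0+1/\Delta_2^0$.*

*(i) We have $M_k\le(1/\Delta_1^k+1/\Delta_2^k)\|g_k\|$, $\ -g_k^Td_k\ge\|g_k\|^2/4$, and $\|g_k\|/4\le\|d_k\|\le c_1\|g_k\|$.*

*(ii) If*
$$\liminf_{k\to\infty}\Delta_1^k\Delta_2^k>2,\tag{7}$$
*then there are $\theta\in(0,1)$ and $k_0\ge3$ such that $M_k\le\theta^2\|d_k\|$ for $k\ge k_0$.*

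PROOF. Omit the superscript $k$ and put
$$b=\frac{|\beta_k|\|d_{k-1}\|}{\|g_k\|},\quad a=\frac{|\alpha_k|\|d_{k-2}\|}{\|g_k\|},\quad P=1-\frac{\beta_kg_k^Td_{k-1}}{\|g_k\|^2},\quad D=-\frac{g_k^Td_k}{\|g_k\|^2}.$$
By (3) and (4), $b\le1/\Delta_1$ and $a\le1/\Delta_2$. Inequality (3) reads $P\ge(1+\Delta_1)b$. Since $P\ge1-b$, it follows that $P\ge(1+\Delta_1)/(2+\Delta_1)$. Then (4) gives $D\ge(1+\Delta_2)a$. Since $D\ge P-a$, we obtain $D\ge P(1+\Delta_2)/(2+\Delta_2)\ge1/4$. This proves (i).

Because $\|d_k\|\ge D\|g_k\|$, the same inequalities give
$$\frac{M_k}{\|d_k\|}\le\frac1{1+\Delta_2}+\frac{2+\Delta_2}{(1+\Delta_1)(1+\Delta_2)}=1-\frac{\Delta_1\Delta_2-2}{(1+\Delta_1)(1+\Delta_2)}.$$
The last denominator is at most $c_1^2\Delta_1\Delta_2$, and (ii) follows. □

## 3. Convergence Analysis

In Sections 3 and 4, $\{x_k\}$ is an infinite sequence generated by NTMG with $\lambda_0:=\sup_k\lambda_k<\infty$. The values $f(x_k)$ decrease strictly to a limit $f_\infty\ge-\infty$. We write
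$$u_k=\frac{d_k}{\|d_k\|},\qquad v_k=-\frac{g_k}{\|g_k\|},\qquad h_k=\|x_{k+1}-x_k\|,\qquad H_k=\sum_{j\ge k}h_j^2.$$

In this section we suppose that $f_\infty>-\infty$. Theorem 1(i) of [13], which does not use (Q), then states that
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{8}$$
By (5) and Lemma 1, $f(x_k)-f(x_{k+1})\ge c_2h_k^2$ with $c_2=\mu_1/(4\lambda_0c_1^2)$. Hence
$$c_2H_k\le f(x_k)-f_\infty.\tag{9}$$

Our replacement for (Q) is the following.

**(R)** The sequence $\delta_k\ge0$ is nonincreasing, and one of these conditions holds:

- **(R1)** (7) holds, and $M_k^-\le\delta_k\|g_k\|$ for all large $k$;
- **(R2)** $M_k\le\delta_k\|g_k\|+\varepsilon_k$ for all large $k$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$.

Condition (R1) is the one that permits nonvanishing memory. Condition (R2) contains (Q): by Lemma 1(i), one may take $\delta_k=0$ and $\varepsilon_k=2(f(x_{k-1})-f(x_k))$.

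**Lemma 2** *Let $0<\theta<1$ and $y_k,\xi_k\ge0$ for $k\ge K$. Suppose that each $k$ satisfies either $y_k\le\xi_k$, or $k\ge K+2$ and $y_k\le\theta^2\max\{y_{k-1},y_{k-2}\}+\xi_k$. Then*
$$y_k\le W_k:=\sum_{j=K}^k\theta^{k-j}\xi_j,\qquad\|W\|_{\ell^2}\le\frac{\|\xi\|_{\ell^2}}{1-\theta}.$$

PROOF. We have $W_k=\theta W_{k-1}+\xi_k$, so $\theta^2\max\{W_{k-1},W_{k-2}\}\le\theta W_{k-1}$. The first assertion follows by induction. The second is Young's convolution inequality. □

The next proof applies a recursion to positive parts, as Alvarez and Attouch [2] did for inertial methods. We apply it to unit directions, because the ratios of successive step lengths are not controlled.

**Lemma 3** *Assume (R). Let $z\in R^n$ and $\rho_k\ge0$ satisfy $v_k^T(z-x_k)\ge\rho_k$ for all $k$. Define*
$$\Psi(R)=\sup_{l\ge0}\ \sum_{k>l,\ R\delta_{k-l}>\rho_k}h_k\delta_{k-l}.$$
*If $\Psi(R)=o(R)$ as $R\to\infty$, then $\|x_k-z\|$ has a finite limit.*

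PROOF. Take $\theta$ from Lemma 1 under (R1), and $\theta=1/2$ under (R2). Take $k_0\ge3$ so large that the relevant inequalities hold for $k\ge k_0$. Put
$$E_k=u_k^T(x_k-z),\qquad R_k=\max\{1,\|x_1-z\|,\dots,\|x_k-z\|\},\qquad\eta_k=4\sum_{l=0}^{k-1}\theta^l\delta_{k-l}.$$
We claim that there is a summable sequence $e_k\ge0$ with
$$h_kE_k\le h_k(R_k\eta_k-\rho_k/c_1)+R_ke_k\qquad(k\ge k_0).\tag{10}$$
Under (R2) this follows from $h_kE_k\le-h_k\rho_k/c_1+\lambda_kM_kR_k$ and $\lambda_kM_k\le4h_k\delta_k+\lambda_0\varepsilon_k$.

Under (R1), dividing (2) by $\|d_k\|$ gives
$$u_k=\frac{\|g_k\|}{\|d_k\|}v_k+b_ku_{k-1}+a_ku_{k-2},\qquad|a_k|+|b_k|\le\theta^2,\tag{11}$$
where $a_k^-+b_k^-\le4\delta_k$. For $j=1,2$ we have
$$-R_k\le u_{k-j}^T(x_k-z)\le E_{k-j}+h_{k-1}+h_{k-2}.$$
Use the upper bound for a positive coefficient in (11), and the lower bound for a negative one. This yields
$$E_k+\rho_k/c_1\le\theta^2\max\{E_{k-1}^+,E_{k-2}^+\}+R_k\xi_k,\qquad\xi_k=h_{k-1}+h_{k-2}+4\delta_k.$$
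Set $y_k=(E_k+\rho_k/c_1)^+/R_k$ for $k\ge k_0$, and $y_k=\xi_k=1$ for $k<k_0$. Since $E_k^+\le R_ky_k$ and $R_k$ is nondecreasing, Lemma 2 applies. As $h\in\ell^2$, it gives $y_k\le\eta_k+W_k'$ for a nonnegative $W'\in\ell^2$. Thus (10) holds with $e_k=h_kW_k'$.

Next,
$$R_k\eta_k-\rho_k/c_1\le\sum_{l=0}^{k-1}\theta^l\big(4R_k\delta_{k-l}-(1-\theta)\rho_k/c_1\big).$$
A term on the right is positive only if $c_3R_k\delta_{k-l}>\rho_k$, where $c_3=4c_1/(1-\theta)$. Also $\|x_{k+1}-z\|^2-\|x_k-z\|^2=2h_kE_k+h_k^2$. Therefore, with $C$ independent of $N$,
$$\sum_{k=1}^N\big(\|x_{k+1}-z\|^2-\|x_k-z\|^2\big)^+\le CR_N\big(1+\Psi(c_3R_N)\big).\tag{12}$$
The function $\Psi$ is nondecreasing, hence finite everywhere. The left side of (12) is at least $R_N^2-R_1^2$, so $\Psi(R)=o(R)$ forces $\{R_N\}$ to be bounded. By (12), the positive increments of $\|x_k-z\|^2$ are then summable, and the limit exists. □

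**Lemma 4** *Let $\delta_k\ge0$ be nonincreasing and let $c>0$. Then $\Psi(R)=o(R)$ in each of the following cases.*

*(i) $\rho_k=cH_k^{1/(1+\nu)}$, where $0\le\nu\le1$ and*
$$\sum_{k=1}^\infty k^{-1/2}\delta_k^{(3+\nu)/2}<\infty.\tag{13}$$

*(ii) $\rho_k=c$ and $\delta_k=O(k^{-1/4})$.*

PROOF. (i) Put $q=1+\nu$. For each integer $m$, let $N_m$ be the number of indices $j$ with $\delta_j>2^{-m}$. From $\sqrt N\le\sum_{j\le N}j^{-1/2}$ and the monotonicity of $\delta_j$,
$$\sum_m2^{-m(1+q/2)}\sqrt{N_m}\le2\sum_jj^{-1/2}\delta_j^{1+q/2}<\infty.\tag{14}$$
Fix $l$ and $m$. At most $N_m$ indices $k$ satisfy both $2^{-m}<\delta_{k-l}\le2^{1-m}$ and $R\delta_{k-l}>\rho_k$. The first of them has $H_k<(2^{1-m}R/c)^q$, and this bounds the sum of $h_k^2$ over all of them. By the Cauchy–Schwarz inequality,
$$\frac{\Psi(R)}R\le\sum_m\frac{2^{1-m}\sqrt{N_m}}R\,\min\{H_1,(2^{1-m}R/c)^q\}^{1/2}.$$
Each term tends to zero as $R\to\infty$. Since $q\le2$, for $R\ge1$ the terms are dominated by a fixed multiple of those on the left of (14). Dominated convergence proves (i).

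(ii) Only indices $j=k-l\le CR^4$ contribute, and the sum of $\delta_j^2$ over them is $O(R^2)$. Splitting at a fixed index $J$ gives
$$\Psi(R)\le J\delta_1\sqrt{H_1}+C'R\sqrt{H_J},$$
with $C'$ independent of $J$. Divide by $R$, let $R\to\infty$, and then let $J\to\infty$. □

## 4. Convergence Properties for Generalized Convex Functions

A function is quasi-convex if its lower level sets are convex. It is pseudo-convex if $f(x')<f(x)$ implies $\nabla f(x)^T(x'-x)<0$. A pseudo-convex function is quasi-convex, and its stationary points are minimizers.

For quasi-convex $f$,
$$f(x)\le f(x_k)\quad\Longrightarrow\quad v_k^T(x-x_k)\ge0.\tag{15}$$
The set $T=\{x:f(x)\le f_\infty\}$ is closed and convex. It contains every accumulation point of $\{x_k\}$, but no iterate.

We begin with the plane, where the signs of the coefficients do not matter.

**Lemma 5** *Suppose that $n\le2$, $f\in C^1$ is quasi-convex, (7) holds and $T\neq\emptyset$. Then $\{x_k\}$ converges.*

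PROOF. Adding a dummy variable if necessary, assume $n=2$. By Lemma 1, $u_k^Tv_k\ge c:=1/(4c_1)$, and (11) holds for $k\ge k_0$.

(a) We show that there are $\zeta_0,C_0>0$ with the following property. If $T$ contains a segment of length $4\ell$ with midpoint $\bar x$, and if $K\ge k_0$ satisfies
$$\zeta:=\|x_K-\bar x\|+\sqrt{H_{K-2}}\le\zeta_0\ell,$$
then $\|x_k-\bar x\|\le C_0\zeta$ for all $k\ge K$.

Use orthonormal coordinates centered at $\bar x$, with the first axis along the segment. Write $x_k=(t_k,y_k)$, $u_k=(u_k',u_k'')$ and $v_k=(v_k',v_k'')$. Suppose that $\|x_k\|\le c\ell/2$ for $K\le k\le N$. For these $k$, (15) at the points $(t_k\pm\ell,0)$ gives
$$\ell|v_k'|\le-v_k''y_k\le|y_k|.$$
Hence $|v_k'|\le c/2$, so $u_k''v_k''\ge c/2$ and $u_k''y_k\le-c|y_k|/2$. It follows that $y_{k+1}^2\le y_k^2-ch_k|y_k|+h_k^2$, and thus
$$y_{N+1}^2+c\sum_{k=K}^Nh_k|y_k|\le\zeta^2.$$

By (11), $|u_k'|\le4|y_k|/\ell+\theta^2\max\{|u_{k-1}'|,|u_{k-2}'|\}$. Put $D=4/(1-\theta^2)$ and $w_k=(|u_k'|-D|y_k|/\ell)^+\le1$. Then
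$$w_k\le\theta^2\max\{w_{k-1},w_{k-2}\}+D(h_{k-1}+h_{k-2})/\ell\qquad(K\le k\le N).$$
Lemma 2, started at $K-2$, and the Cauchy–Schwarz inequality give
$$|t_{N+1}-t_K|\le\sum_{k=K}^Nh_k|u_k'|\le\zeta\,\frac{\sqrt2+2D\zeta/\ell}{1-\theta}+\frac{D\zeta^2}{c\ell}.$$
If $\zeta\le\ell$, we conclude that $\|x_{N+1}\|\le C_0\zeta$, where $C_0\ge1$ depends only on $c$ and $\theta$. With $\zeta_0=c/(2C_0)$, induction on $N$ proves (a).

(b) The sequence is bounded. Otherwise fix $z\in T$ and take a subsequence along which $2\ell_K:=\|x_K-z\|\to\infty$ and $(x_K-z)/(2\ell_K)\to e$. Every set $\{f\le f(x_k)\}$ is closed and convex, so it contains the ray $\{z+te:t\ge0\}$. Hence $T$ contains this ray. For large $K$ in the subsequence, (a) applies with $\bar x=z+2\ell_Ke$ and $\ell=\ell_K$. It shows that the sequence is bounded, a contradiction.

(c) Suppose that the sequence does not converge. Since $h_k\to0$, its accumulation points form a connected subset of $\partial T$ with more than one point. This set is therefore uncountable.

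If $T$ has empty interior, the set is a segment. Applying (a) at its midpoint, with $\zeta$ arbitrarily small, gives convergence, a contradiction.

If $T$ has interior points, it has at most countably many corners. Choose an accumulation point $\bar x$ at which the inner unit normal $e$ is unique. By (15), $v_k\to e$ along any subsequence converging to $\bar x$. The tangent cone of $T$ at $\bar x$ is a half-plane. So, for every sufficiently small $\ell>0$:

- $\|x_k-\bar x\|\le\ell$ implies $u_k^Te\ge c/2$;
- $T$ contains every $x$ with $\|x-\bar x\|\le\ell$ and $e^T(x-\bar x)\ge(c/4)\|x-\bar x\|$.

Take $K$ with $\|x_K-\bar x\|\le c\ell/16$ and $h_k\le\ell/2$ for $k\ge K$. If $N>K$ were the first index with $\|x_N-\bar x\|>\ell/2$, then $\|x_N-\bar x\|\le\ell$ and
$$e^T(x_N-\bar x)\ge\frac c2\|x_N-x_K\|-\|x_K-\bar x\|\ge\frac c4\|x_N-\bar x\|.$$
This would give $x_N\in T$, which is impossible. As $\ell$ is arbitrarily small, $x_k\to\bar x$, again a contradiction. □

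**Theorem 1** *Let $0\le\nu\le1$, let $f\in C^{1,\nu}$ be quasi-convex, and let $\lambda_0<\infty$. Suppose that either*

*(a) (R) and (13) hold, or*

*(b) $n\le2$ and (7) holds.*

*Then either $\{x_k\}$ converges to a stationary point, or problem (1) has no solution, $\|x_k\|\to\infty$ and $f(x_k)\to\inf f$.*

PROOF. If $T$ is empty, there is no accumulation point and $f>f_\infty$ everywhere. This is the second alternative. Suppose that $T\ne\emptyset$. In case (b), Lemma 5 and (8) give the first alternative.

In case (a), consider any $z\in T$ such that $f(z)<f_\infty$ or $\nabla f(z)=0$. Such a point exists, because if $f\ge f_\infty$ everywhere then $T$ consists of minimizers. Near $z$ we have $f(x)\le f_\infty+L\|x-z\|^{1+\nu}$ for some $L$.

By (9), for small $c>0$ and all $k$, we have $f\le f(x_k)$ on the ball with center $z$ and radius $\rho_k=cH_k^{1/(1+\nu)}$. Taking $x=z-\rho_kv_k$ in (15) gives $v_k^T(z-x_k)\ge\rho_k$. By Lemmas 3 and 4(i), $\|x_k-z\|$ converges.

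Thus $\{x_k\}$ is bounded, and by (8) it has a stationary accumulation point $x_*\in T$. The same argument with $z=x_*$ shows that $\|x_k-x_*\|$ converges. The limit must be zero. □

**Theorem 2** *Let $f\in C^1$ be pseudo-convex and let $\lambda_0<\infty$. Under the hypotheses of Theorem 1:*

*(i) $\{x_k\}$ is bounded exactly when problem (1) has a solution;*

*(ii) $f(x_k)\to\inf f$;*

*(iii) if problem (1) has a solution, then $\{x_k\}$ converges to one.*

*Conclusion (ii) also holds, without (13), whenever (R) holds with $\delta_k=O(k^{-1/4})$.*

PROOF. Stationary points are minimizers, so (i)–(iii) follow from Theorem 1.

For the last assertion, suppose that $f(z)<f_\infty$ for some $z$. Then $T$ contains a ball of some radius $c>0$ about $z$, and (15) gives $v_k^T(z-x_k)\ge c$. By Lemmas 3 and 4(ii), $\{x_k\}$ is bounded. By (8) it has a stationary accumulation point. This point is a minimizer with value $f_\infty>f(z)$, a contradiction. □

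**Corollary 1** *Let $f\in C^1$ be quasi-convex and let $\lambda_0<\infty$. The conclusion of Theorem 1 holds in each of the following cases, and so do (i)–(iii) of Theorem 2 if $f$ is pseudo-convex:*

*(a) (7) holds and $\alpha_k,\beta_k\ge0$ for all $k$;*

*(b) $\alpha_k=0$ and $\beta_k\ge0$ for all $k$, as in NFR;*

*(c) $\alpha_k=0$ for all $k$, and $n\le2$.*

PROOF. In case (a), (R1) holds with $\delta_k=0$. If $\alpha_k\equiv0$, we may enlarge $\Delta_2^k$ until (7) holds, without changing the iterates. This gives (b) and (c). □

The alternative in Theorem 1 is the one that Kiwiel and Murty [9] proved for steepest descent. Inscribing a ball in a level set is a standard device for subgradient methods [8, 11]. Corollary 1(b) also covers NPR and NHS when $\beta_k$ is replaced by $\beta_k^+$. This truncation is known from conjugate gradient methods, where it was motivated by Powell's examples [12] and analyzed by Gilbert and Nocedal [7].

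## 5. Examples

**Theorem 3** *Let $n\ge3$ and let $\delta_k>0$ be nonincreasing. Fix the parameters of NTMG, including the sequences $\Delta_1^k,\Delta_2^k$. Suppose that $\sup_k\delta_k\Delta_l^k<\infty$ for some $l\in\{1,2\}$. In each case below there are a pseudo-convex $f$ with a minimizer and a run of NTMG such that*
$$\lambda_k\equiv\gamma_1,\qquad M_k\le\delta_k\|g_k\|,\qquad\|x_k\|\to\infty.$$

*(i) The series (13) diverges for a given $\nu\in[0,1]$. Here $f\in C^{1,\nu}$, and $f\in C^\infty$ if $\nu=1$.*

*(ii) $\inf_kk^p\delta_k>0$ for some $p\in[0,1/4)$. Here $f\in C^\infty$ and $\lim f(x_k)>\min f$.*

We prove this in Examples 1 and 2, after three reductions. Dummy variables reduce the problem to $n=3$. Rescaling $f$ reduces it to $\gamma_1=1$. Multiplying $\delta_k$ by a small constant, we may assume $\delta_k\le1/(4+2\Delta_l^k)$. Then any direction that uses only the memory term $d_{k-l}$ and has $M_k\le\delta_k\|g_k\|$ satisfies (3) and (4).

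We prescribe the iterates first and construct the function afterwards. Bolte and Pauwels [3] use this strategy for convex counterexamples. The interpolation result needed here has a direct proof.

Fix a convex nondecreasing $\psi\in C^\infty(R)$ that vanishes exactly on $(-\infty,-2]$ and has $\psi(0)=\psi'(0)=1$. It can be obtained by integrating twice a smooth probability density that is symmetric about $-1$ and positive exactly on $(-2,0)$.

**Lemma 6** *Let $f_0\ge0$ be convex, of class $C^{1,\nu}$ or $C^\infty$, with $S=\{f_0=0\}\ne\emptyset$. Let points $x_k$, vectors $g_k$ and numbers $F_0>F_1>\cdots$ be given, with $F_k>f_0(x_k)$ for $k\ge1$. Let sets $Z_k\supset\{x_j:j>k\}$ satisfy*
$$\inf_{x\in Z_k}\frac{-g_k^T(x-x_k)}{1+\|x-x_k\|}>0\qquad\text{for each }k\ge1.\tag{16}$$
*Suppose that one of the following holds:*

*(I) $F_k\to0$, and some open $U\supset S$ satisfies $U\cap\{f_0<F_{k-1}\}\subset Z_k$ for all $k$;*

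*(II) $f_0\equiv0$, every $Z_k$ contains the origin, and each bounded set lies in $Z_k$ for all large $k$.*

*Then there is a pseudo-convex $f$, of the same smoothness class as $f_0$, with $\min f=0$, $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$.*

PROOF. Put $\kappa_k=F_k-f_0(x_k)$ and $\varrho_k=k+\max_{j\le k}\|x_j\|$. By (16), we can take $\Lambda_k>1$ so large that the affine function
$$L_k(x)=(\Lambda_kg_k-\nabla f_0(x_k))^T(x-x_k)/\kappa_k$$
is at most $-3$ on $Z_k$. Choose a nondecreasing $\chi_k\in C^\infty(R)$ with
$$\chi_k\ge-1,\quad\chi_k(F_k)=0,\quad\chi_k'(F_k)=\frac{\Lambda_k-1}{\kappa_k},\quad\chi_k(F_{k-1})\ge2+\max_{\|x\|\le\varrho_k}L_k(x).$$
Define
$$\Phi(x,s)=f_0(x)-s+\sum_{k\ge1}\kappa_k\psi(L_k(x)-\chi_k(s)).$$
The $k$-th summand and its derivatives vanish if
$$x\in Z_k,\qquad\text{or if}\qquad\|x\|\le\varrho_k\ \text{ and }\ s\ge F_{k-1}.\tag{17}$$
Thus the sum is locally finite on $\{s>0\}$ in case (I), and everywhere in case (II). On this domain $\Phi$ is convex in $x$ and $\partial_s\Phi\le-1$.

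Let $f(x)$ be the unique root $s\ge f_0(x)$ of $\Phi(x,s)=0$, except that in case (I) we put $f=0$ on $S$. In case (II), $f(0)=0$. So $\min f=0$ in both cases. Wherever $f$ is defined as a root, the implicit function theorem gives the required smoothness and $\nabla f=-\nabla_x\Phi/\partial_s\Phi$.

It remains to check smoothness at $z\in S$ in case (I). Take an integer $K>\|z\|+1$, and a neighborhood $V\subset U$ of $z$ on which $\|x\|<K$ and $f_0<F_K$. Let $x\in V\setminus S$ and $s=f_0(x)$. If $s<F_{k-1}$, then $x\in Z_k$. Otherwise $k>K$ and $\|x\|\le\varrho_k$. By (17) all summands vanish, so $f=f_0$ on $V$.

If $f(x')<f(x)=s$, then $\Phi(x',s)<0=\Phi(x,s)$. For $x'\in S$ in case (I), this follows from $S\subset Z_k$. Convexity gives $\nabla_x\Phi(x,s)^T(x'-x)<0$, so $f$ is pseudo-convex.

Finally, by (17) only the $k$-th summand is active at $(x_k,F_k)$. There $\Phi=0$, $\nabla_x\Phi=\Lambda_kg_k$ and $\partial_s\Phi=-\Lambda_k$. □

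**The trajectory.** Write $x=(t,r,y)$. The iterates will oscillate in $y$ while the memory term moves them slowly in $(t,r)$. Suppose that we are given:

- a strictly increasing sequence $t_i\to\infty$ and a nondecreasing sequence $r_i$;
- a positive nonincreasing sequence $a_i$ with $\sum a_i^2<\infty$;
- slopes with $\ \sup_{j>i}\dfrac{r_j-r_i}{t_j-t_i}<\tau_i<\tau_i'\le1$.

Put $b_i=a_i+a_{i+1}$ and
$$P_i=(t_i,r_i,(-1)^ia_i),\qquad w_i=(\tau_i,-1,0),\qquad w_i'=(\tau_i',-1,0),$$
$$A_i=\frac{t_{i+1}-t_i+\tau_i(r_{i+1}-r_i)}{\tau_i'-\tau_i},\qquad B_i=A_i+r_{i+1}-r_i,\qquad n_i=A_iw_i'-(0,0,(-1)^ib_i).$$
Then $P_{i+1}-P_i=n_i-B_iw_i$. We shall arrange that
$$3B_i\le\delta_{3i}b_i.\tag{18}$$
Take any $\epsilon_i>0$ with
$$\epsilon_i\le\min\{1/32,\ a_i,\ B_i/2\},\qquad8\epsilon_i\le\inf_{j>i}w_i^T(P_j-P_i).$$
The infimum is positive by the slope condition. Cycle $i$ consists of three points of the segment $J_i=P_i+[0,2\epsilon_i]w_i$, with the following gradients:
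$$x_{3i-2}=P_i,\qquad x_{3i-1}=P_i+\epsilon_iw_i,\qquad x_{3i}=P_i+2\epsilon_iw_i,$$
$$g_{3i-2}=g_{3i-1}=-\epsilon_iw_i,\qquad g_{3i}=-n_i.$$

Set $d_k=x_{k+1}-x_k$. The first two steps of a cycle have $d_k=-g_k$. The third has
$$d_{3i}=-g_{3i}-(B_i+2\epsilon_i)w_i.$$
Its last term is a negative multiple of $d_{3i-l}$, with norm at most $3B_i\le\delta_{3i}\|g_{3i}\|$. So all directions are admissible. Since $\|n_i\|^2\le2b_i^2\le8a_i^2$, we have $-g_k^Td_k\le16a_i^2$ throughout cycle $i$. Unit steps therefore satisfy (5) if the values $F_k=f(x_k)$ obey
$$F_k-F_{k+1}\ge16a_{\lceil k/3\rceil}^2.\tag{19}$$

We check (16) for the later iterates. Let $x'\in J_i$ and $x=(t,r,y)\in J_j$ with $j>i$. Both $w_i^Tw_j$ and $w_i'^Tw_j$ are positive. Hence, for some $m_i>0$, both $w_i^T(x-x')$ and $w_i'^T(x-x')$ are at least
$$w_i^T(P_j-P_i)-4\epsilon_i\ge\tfrac12w_i^T(P_j-P_i)\ge m_i(t_j-t_i).$$
Moreover, for every $x\in R^3$,
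$$n_i^T(x-x')=A_iw_i'^T(x-x')+b_i(a_i-(-1)^iy),\tag{20}$$
and the last term is nonnegative on $J_j$. For fixed $i$, we have $1+\|x-x'\|=O(t_j-t_i)$. Within $J_i$, later points lie ahead of earlier ones in the direction $w_i$. Thus (16) holds on $\{x_j:j>k\}$.

**Example 1** (proof of Theorem 3(i)). Put $q=1+\nu$. We use twice the Abel–Dini theorem: a divergent positive series stays divergent after multiplication by a suitable positive nonincreasing null sequence. First, it provides a positive nonincreasing sequence $\sigma_i\to0$ with
$$\sigma_i\le\delta_{3i}/3,\qquad\sum i^{-1/2}\sigma_i^{1+q/2}=\infty.$$
Let $N_m$ count the indices with $\sigma_i>2^{-m}$. For $N_{m-1}<i\le N_m$ put
$$\tilde a_i=2^{-mq/2}(N_m+2^m)^{-1/2}.$$
This sequence is nonincreasing, with $\tilde a_i\le\sigma_i$ and $\sum_{j\ge i}\tilde a_j^2\le2\sigma_i^q$.

The numbers $D_m=2^{-m(1+q/2)}(\sqrt{N_m}-\sqrt{N_{m-1}})$ have infinite sum, because $\sum_{N_{m-1}<i\le N_m}i^{-1/2}\le2(\sqrt{N_m}-\sqrt{N_{m-1}})$. If $N_m\le2^m$, then $D_m\le2^{-m}$. Otherwise the $m$-th block contributes at least $D_m/\sqrt2$ to $\sum\tilde a_i\sigma_i$. Hence $\sum\tilde a_i\sigma_i=\infty$.

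Now take a positive nonincreasing null sequence $\omega_i\le1/60$ such that $a_i=\omega_i\tilde a_i$ still satisfies $\sum a_i\sigma_i=\infty$. Then
$$a_i\le\sigma_i/60,\qquad\sum_{j\ge i}a_j^2\le2\omega_i^2\sigma_i^q.\tag{21}$$
Define
$$r_i=1,\qquad t_1=1,\qquad\tau_i=\frac1{16t_i},\qquad\tau_i'=2\tau_i,\qquad t_{i+1}=t_i+\tau_i\sigma_ib_i.$$
Since $t_{i+1}^2\ge t_i^2+\sigma_ib_i/8$, we have $t_i\to\infty$. Also $A_i=B_i=\sigma_ib_i$, so (18) holds.

Choose an even convex $Y\in C^{1,\nu}(R)$, positive except for $Y(0)=0$, with
$$Y(\sigma_i/4)\ge192\,\omega_i^2\sigma_i^q.\tag{22}$$
For $\nu>0$ take $Y(y)=|y|^q$. For $\nu=0$ take $Y(y)=\int_0^{|y|}\phi$, where $\phi$ is continuous and increasing, $\phi(0)=0$ and $\phi(\sigma_i/8)\ge1536\,\omega_i^2$. Such a $\phi$ exists because $\omega_i\to0$.

The convex function $\Pi(x)=\sqrt{t^2+r^2}-t$ satisfies $\Pi(x_k)\to0$. Put
$$G(s)=\sum_{m\ge1}\pi_m\psi(s-2-2^{-m}),\qquad0<\pi_m\le2^{-m}.$$
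Each summand is nonzero at $\Pi(x_k)$ for only finitely many $k$. We can therefore take $\pi_m$ so small that the $m$-th summand at $\Pi(x_k)$ is at most $2^{-m}Y(a_{\lceil k/3\rceil})$ for all $k$. The function $G$ is smooth, convex and nondecreasing, and vanishes exactly on $(-\infty,0]$. The composition $G\circ\Pi$ is $C^\infty$, because $G$ is flat at zero while $\Pi$ is homogeneous in $(t,r)$ and smooth off $t=r=0$.

Set
$$f_0(x)=Y(y)+G(\Pi(x)),\qquad F_k=16\sum_{j\ge k}a_{\lceil j/3\rceil}^2+2Y(a_{\lceil k/3\rceil}),\qquad F_0=F_1+1.$$
Then $f_0$ is convex and $S=\{(t,0,0):t\ge0\}$. Also $f_0(x_k)<F_k\to0$, and (19) holds.

Let $U=\{t>-1,\ |r|<1/4\}$. For $x\in U$ and $x'\in J_i$, both $w_i^T(x-x')$ and $w_i'^T(x-x')$ are at least $\tau_i(t+1)+3/8$, since $\tau_i'(1+t_i)\le1/4$ and $4\epsilon_i\le1/8$.

By (21), (22) and the convexity of $Y$, we have $F_{3i-1}\le Y(\sigma_i/4)$. So $|y|\le\sigma_i/4$ on $U\cap\{f_0<F_{3i-1}\}$, and on this set (20) gives
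$$n_i^T(x-x_{3i})\ge\sigma_ib_i\big(\tau_i(t+1)+1/8\big).$$
The coordinates $r,y$ are bounded on each set $U\cap\{f_0<F_{k-1}\}$. Hence (16) holds with
$$Z_k=\{x_j:j>k\}\cup(U\cap\{f_0<F_{k-1}\}).$$
Lemma 6(I) gives the required function. □

**Example 2** (proof of Theorem 3(ii)). Since $p<1/4$, we can choose $p<e_2<e_1$ with $2e_1-e_2+p<1/2$. Choose also $e_2/e_1<\vartheta<\vartheta'<1$, and put
$$t_i=i^{e_1},\quad r_i=i^{e_2},\quad\tau_i=\vartheta r_i/t_i,\quad\tau_i'=\vartheta'r_i/t_i,\quad a_i=C\,i^{2e_1-e_2-1+p}.$$
The slope condition follows from the concavity of $t^{e_2/e_1}$, and $\sum a_i^2<\infty$. Both $A_i$ and $B_i$ lie between fixed positive multiples of $i^{2e_1-e_2-1}$. Thus (18) holds for large $C$, and $A_i/b_i$ is at least a positive multiple of $i^{-p}$.

Require in addition that $\epsilon_i\le(1-\vartheta')/8$. For $x'\in J_i$, both $-w_i^Tx'$ and $-w_i'^Tx'$ are then at least $(1-\vartheta')r_i/2$. With (20), this gives a constant $c>0$ such that
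$$g_k^Tx_k\ge2c\,i^{e_2-p}\|g_k\|\qquad(i=\lceil k/3\rceil).$$
Let $Z_k$ consist of the later iterates and the ball of radius $c\,i^{e_2-p}$ about the origin. Then (16) and (II) hold. Apply Lemma 6 with
$$F_k=1+16\sum_{j\ge k}a_{\lceil j/3\rceil}^2,\qquad F_0=F_1+1.$$
The resulting function has $\min f=0$, while $f(x_k)\to1$. □

**Corollary 2** *Let $n\ge3$ and $0\le\nu\le1$. Consider all infinite runs of NTMG with bounded step sizes in one of these settings:*

*(a) $\Delta_1,\Delta_2$ are fixed with $\Delta_1\Delta_2>2$, and $M_k^-\le\delta_k\|g_k\|$ for a given positive nonincreasing sequence $\delta_k$;*

*(b) $\Delta_1^k,\Delta_2^k$ are given nondecreasing sequences, the coefficients are subject only to (3) and (4), and $\delta_k=1/\Delta_1^k+1/\Delta_2^k$.*

*Conclusions (i)–(iii) of Theorem 2 hold for all such runs and all pseudo-convex $f\in C^{1,\nu}$ if and only if (13) holds. If $\delta_k=ck^{-p}$, this means $p>1/(3+\nu)$, and conclusion (ii) alone is guaranteed if and only if $p\ge1/4$.*

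PROOF. Sufficiency is Theorem 2, using (R1) in setting (a) and (R2) in setting (b). Necessity is Theorem 3. In setting (b), it is applied to $1/\Delta_l^k$ for an $l$ that makes the series diverge.

For the assertion about (ii) in setting (b), note that each $k$ has some $l$ with $\delta_k\Delta_l^k\le2$. Since $d_{3i-1}=d_{3i-2}$, the construction in Example 2 may use that value of $l$ at the step $k=3i$. □

**Example 3** *For every fixed $\Delta_1>0$, each of NPR and NHS has a run with bounded step sizes, on a $C^\infty$ pseudo-convex function on $R^3$, with $\lim f(x_k)>\min f$.* The step sizes obey Step 2. We do not claim that a particular backtracking procedure selects them.

Take the points and values of Example 2 with $p=0$, $l=1$ and constant $\delta_k=\delta\le1/(4+2\Delta_1)$. Keep $g_{3i}=-n_i$. With $\hat w_i=w_i/\|w_i\|$, replace the other gradients by
$$g_{3i-2}=-G_i'\hat w_i,\qquad g_{3i-1}=-G_i\hat w_i.$$
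Here $G_1'=1$ and $G_i'=n_{i-1}^T\hat w_i>0$ for $i\ge2$, and $G_i>0$ is to be chosen.

At $k=3i-2$, $i\ge2$, the numerators of both formulas vanish, so $\beta_k=0$. The Hestenes–Stiefel denominator is at least $(1-2\delta-\delta^2)\|n_{i-1}\|^2>0$. At the next step, Lemma 1 gives $d_{3i-1}=\kappa G_i\hat w_i$ with $1/4\le\kappa\le c_1$.

At $k=3i$ we need the memory term to be $-\xi\hat w_i$, where $\xi=(B_i+2\epsilon_i)\|w_i\|$. This term is admissible, so the projection onto (3) will not alter it. Put $N=\|n_i\|$ and $m=n_i^T\hat w_i<N$. The number
$$m-\xi=\hat w_i^T(P_{i+1}-x_{3i})$$
is positive and has a positive limit as $\epsilon_i\to0$.

- For NHS the memory term is $\dfrac{N^2-G_im}{G_i-m}\hat w_i$. Take $G_i=(N^2-\xi m)/(m-\xi)>m$. Excluding at most one value of $\epsilon_i$ ensures $G_i\ne G_i'$, so the formula is also defined at $k=3i-1$.
- For NPR the memory term is $\kappa\,(N^2/G_i-m)\hat w_i$. The factor $\kappa$ is continuous in $G_i$, and $\kappa\ge1$ for $G_i\ge G_i'$. The intermediate value theorem gives a suitable $G_i$ between $N^2/m$ and $\max\{G_i',N^2/(m-\xi)\}$.

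In both cases $G_i$ stays in a compact subset of $(0,\infty)$ as $\epsilon_i\to0$. For small $\epsilon_i$, the two short steps therefore have $\lambda_k\le1$ and satisfy (5). The third step has $\lambda_k=1=\gamma_1$.

Finally, insert the midpoint of each short step into the data of Lemma 6. Give it the gradient $-w_i$ and a value in $(F_{k+1},F_k)$ so close to $F_k$ that (6) holds with $\lambda_k^*=\lambda_k/2$. The estimates giving (16) and (II) were proved on the whole segments $J_i$, so they remain valid. Lemma 6(II) completes the example. □

**Example 4** *Condition (7) cannot be omitted from Theorem 1(b) or Corollary 1(a).*

Take $\Delta_1=0.067$ and $\Delta_2=3$, the values used in the experiments of [13], and again normalize $\gamma_1=1$. In $R^2$, let $S=\{(t,0):t\ge0\}$ and $a_k=1/((k+1)\log(k+1))$. Put $\hat u_k=(\tau_k,s_k)$, where
$$(s_k)=(-1,1,1,-1,-1,1,1,\dots),$$
$\tau_1=\tau>0$, $\tau_k=9\tau/11$ for even $k$, and $\tau_k=7\tau/11$ for odd $k\ge3$. Let $v_1=\hat u_1/\|\hat u_1\|$, and $v_k=(0,s_k)$ for $k\ge2$. Then
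$$\begin{aligned}v_2+0.45\,\hat u_1&=0.55\,\hat u_2,\\ v_k+3.5\,\hat u_{k-1}&=4.5\,\hat u_k&&(k\ge3\text{ odd}),\\ v_k+0.45\,\hat u_{k-1}+0.1\,\hat u_{k-2}&=0.45\,\hat u_k&&(k\ge4\text{ even}).\end{aligned}$$

Start at $x_1=-a_1v_1$. Obtain $x_{k+1}$ by moving from $x_k$ along $\hat u_k$ until the second coordinate equals $-s_{k+1}a_{k+1}$. Then $\operatorname{dist}(x_k,S)=a_k$, and the gradient of the distance function at $x_k$ is $-v_k$.

Put $d_k=x_{k+1}-x_k$ and $g_1=-d_1$. After rescaling, the three identities become (2), with $\lambda_k=1$, nonnegative coefficients, $g_k=-\|g_k\|v_k$ and $0<\|g_k\|=O(a_k)$. As $\tau\to0$, conditions (3) and (4) reduce to the strict inequalities
$$0.45\cdot2.067<1,\qquad3.5\cdot0.067<1,\qquad0.1\cdot5<1.067/2.067.$$
They therefore hold for small $\tau$.

Since $0<-g_k^Td_k=O(a_k^2)=o(a_k-a_{k+1})$, there is $\varphi\in C^1[0,\infty)$ with $\varphi'(0)=0$, $\varphi'>0$ on $(0,\infty)$, and
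$$\varphi'(a_k)=\|g_k\|,\qquad\varphi(a_k)-\varphi(a_{k+1})=-g_k^Td_k.$$
The function $f=\varphi(\operatorname{dist}(\cdot,S))$ is $C^1$ and pseudo-convex, with solution set $S$, and $\{x_k\}$ is a run of NTMG for it. The first coordinate of $x_k$ tends to infinity, because $\sum_{k\text{ odd}}a_k=\infty$. □
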